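# Chaotic Asynchronous Relaxation with a Prescribed Bound on the Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study chaotic relaxation for a real $N\times N$ system $(I-B)x=c$ in which each step updates one component from a single earlier state, at most $S$ steps old. Strikwerda proved that $\rho(|B|)<1$ is necessary and sufficient for convergence when $S$ may be arbitrarily large, and asked what happens when $S$ is restricted. We show that the least $S$ for which this criterion is valid for all $B$ is $(1+o(1))N^2$. For all $N\ge2$ and $S\ge3$ we also determine, up to absolute constants, how large $\rho(|B|)$ can be when every such process converges.

## 1. Introduction.

Chazan and Miranker [4] showed that all chaotic relaxations with iteration matrix $B$ converge exactly when $\rho(|B|)<1$. Their nonconvergent process builds each update from components of different ages. Strikwerda [8] proved that the criterion remains necessary when each update must read one past state of the whole system. His construction uses delays of up to about $2N^2$ steps. He conjectured that the auxiliary sequence responsible for these delays could be shortened to length $O(N)$, and he closed by asking how the theorem changes when the delay is restricted.

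A different strengthening of the necessity half of the Chazan–Miranker theorem is due to Su, Bhaya, Kaszkurewicz and Kozyakin [9]. Sufficient conditions that depend on a delay bound are given by Bertsekas and Tsitsiklis [2, Chapter 7]. For positive definite or convex problems with randomly chosen updates, the effect of the delay has been studied by Avron, Druinsky and Gupta [1], by Cheung, Cole and Tao [5], and recently by Carson and Ma [3]. We know of no earlier work that finds the delay needed in Strikwerda's theorem, or the bound on $\rho(|B|)$ that is forced when the delay is shorter.

We find the first asymptotically and the second up to constant factors. Delay $N^2-1$ suffices for Strikwerda's theorem, and the coefficient of $N^2$ cannot be lowered. With a shorter delay $S$, convergence forces a weaker bound on $\rho(|B|)$. The best bound has order $N/\sqrt S$ for $N\log N\le S\le N^2$, and there are three further regimes below that range.

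The model and the results are stated in Section 2. Sections 3 and 4 contain the proofs, and Section 5 discusses what remains open.

## 2. Chaotic Relaxation with Bounded Shifts.

Let $B=(b_{ij})$ be a real $N\times N$ matrix, $N\ge2$. We write $\rho$ for the spectral radius and $|B|$ for the matrix $(|b_{ij}|)$. The Euclidean norm is $\|x\|$, and $\|x\|_U$ is the norm of the restriction of $x$ to an index set $U$. We set $\operatorname{sgn}0=1$. Logarithms are natural unless a base is shown. The symbols $\lesssim$, $\gtrsim$, $\asymp$ involve absolute constants only.

A process is specified by an update function $u$ and a shift function $s$. Its error satisfies

$$
y_i^{\nu+1}=\sum_j b_{ij}\,y_j^{\nu-s(\nu,j)}\quad\text{for } i=u(\nu),\qquad y_i^{\nu+1}=y_i^\nu\quad\text{for } i\ne u(\nu). \tag{2.1}
$$

We impose the conditions of [8], except that the integer $S\ge0$ is fixed in advance.

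**Condition 1.** Every component is updated infinitely often.

**Condition 2.** $0\le s(\nu,j)\le\min(\nu,S)$.

**Condition 3.** $s(\nu,j)=s(\nu)$ does not depend on $j$.

Thus step $\nu$ *reads* the state $y^{\nu-s(\nu)}$ and *writes* one component of $y^{\nu+1}$. We call $B$ *$S$-convergent* if $y^\nu\to0$ for every $y^0$ and all $u,s$ satisfying Conditions 1–3. This implies that $I-B$ is nonsingular. The known result is the following.

**Theorem 2.1** ([4], [8]). *The matrix $B$ is $S$-convergent for every $S$ if and only if $\rho(|B|)<1$.*

We use only the sufficiency half. Let $S_N$ be the least $S$ such that every $S$-convergent $N\times N$ matrix has $\rho(|B|)<1$.

**Theorem 2.2.**

(a) *If $S\ge N^2-1$, then $B$ is $S$-convergent if and only if $\rho(|B|)<1$.*

(b) *Let $B$ have no zero entries and let $\rho(|B|)=1$. Suppose that the sign vectors $\sigma_i=(\operatorname{sgn}b_{ij})_j$ of its rows satisfy $|\sigma_i\cdot\sigma_j|\le\delta$ for $i\ne j$, and that*

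$$
0\le S<N^2-3\delta N-30N^{3/2}. \tag{2.2}
$$

*Then $\lambda B$ is $S$-convergent for all $\lambda\ge1$ sufficiently close to $1$.*

(c) *For every $N\ge2$,*

$$
N^2-6N^{3/2}\sqrt{\log N}-30N^{3/2}\le S_N\le N^2-1 .
$$

To describe shorter delays, define

$$
R(N,S)=\sup\{\rho(|B|): B\text{ is an } S\text{-convergent } N\times N \text{ matrix}\},
$$

and put

$$
m=\min(S,N),\qquad D_1=S+m\log(eN/m),\qquad D_2=S+m\log(eN).
$$

**Theorem 2.3.** *For all $N\ge2$ and $S\ge3$,*

$$
R(N,S)\asymp \frac NF,\qquad\text{where } F=\min\{m,\ (D_1D_2)^{1/4}\}.
$$

*The lower bound holds already among symmetric matrices $B$ with $I-B$ positive definite.*

For $S\ge 3$ the formula gives the following orders.

| Range of $S$ | Order of $R(N,S)$ |
|---|---|
| $S\le\log N$ | $N/S$ |
| $\log N\le S\le N$ | $N\,S^{-1/2}\,(\log N\,\log(eN/S))^{-1/4}$ |
| $N\le S\le N\log N$ | $N\,(SN\log N)^{-1/4}$ |
| $N\log N\le S\le N^2$ | $N/\sqrt S$ |

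For $S\ge N^2-1$, Theorem 2.2 gives $R(N,S)=1$ exactly.

The proofs use the inequalities of Khintchine and Hoeffding. If $X=\sum\varepsilon_ia_i$ with independent uniform signs $\varepsilon_i$, then

$$
\mathbb E|X|\ge\|a\|/\sqrt3,\qquad \mathbb P(|X|>t\|a\|)\le2e^{-t^2/2}\quad(t\ge0). \tag{2.3}
$$

## 3. Proof of Theorem 2.2.

Part (a) refines the construction in [8], replacing its sequence of sign patterns by a closed tour. The choice of initial vector in the next lemma is also adapted from [8].

**Lemma 3.1.** *Let $I-B$ be nonsingular and $P\ge2$. The initial segments $(y^0,\dots,y^{P-1})$ of processes with $s(\nu)=\nu$ for $\nu\le P-2$ span $\mathbb R^{NP}$.*

**Proof.** Let $\mathbf e_i$ be a coordinate vector, and start from $y^0=z_i=(B-I)^{-1}\mathbf e_i$. An update of $j\ne i$ from $y^0$ changes nothing, while the first update of $i$ adds $\mathbf e_i$. We thus obtain the segment $(z_i,\dots,z_i)$, and every segment $(z_i,\dots,z_i,z_i+\mathbf e_i,\dots,z_i+\mathbf e_i)$. Since the $z_i$ form a basis, the span contains all constant sequences and all sequences with one jump. ∎

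**Proof of Theorem 2.2(a).** Suppose that $\rho(|B|)\ge1$. We may assume that $I-B$ is nonsingular. By the Perron–Frobenius theorem there is $v\ge0$, $v\ne0$, with $|B|v\ge v$. Let $\sigma_i$ be the sign vector of row $i$.

We first find a closed walk of length $P\le N^2$ along the edges of the cube $\{\pm1\}^N$ that visits all the vectors $\pm\sigma_i$. For two sign vectors $\sigma,\sigma'$, the smaller of the Hamming distances from $\sigma$ to $\pm\sigma'$ is at most $N/2$. Arrange the $\sigma_i$ in a cycle, and cut it at a pair for which this quantity takes its largest value $d$.

Choosing signs successively gives a list $\tau_1,\dots,\tau_N$ of signed copies of the $\sigma_i$, with consecutive distances at most $d$. The distance from $\tau_N$ to $-\tau_1$ is $d$ or $N-d$. Hence there is a walk through $\tau_1,\dots,\tau_N,-\tau_1$ of length at most

$$
(N-1)d+N-d\le N^2/2 .
$$

Follow it by its negative, and repeat periodically. Call the resulting walk $\xi^0,\xi^1,\dots$ and the length of one circuit $P$.

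For $\nu\ge P-1$, let $i=u(\nu)$ be the component in which $\xi^\nu$ and $\xi^{\nu+1}$ differ, and let $\varepsilon=\xi_i^{\nu+1}$. Choose $s(\nu)\le P-1$ with $\xi^{\nu-s(\nu)}=\varepsilon\sigma_i$. Condition 1 holds because each circuit contains antipodal points.

Start from the artificial segment $y_j^\nu=\xi_j^\nu v_j$, $0\le\nu\le P-1$. The inequalities $\xi_j^\nu y_j^\nu\ge v_j$ then hold for all $\nu$, because by induction

$$
\varepsilon y_i^{\nu+1}=\sum_j|b_{ij}|\,\xi_j^{\nu-s(\nu)}y_j^{\nu-s(\nu)}\ge(|B|v)_i\ge v_i .
$$

So the segments whose continuation tends to zero form a proper subspace of $\mathbb R^{NP}$. By Lemma 3.1, some genuine initial segment lies outside it. The corresponding process does not tend to zero, and its shifts are at most $N^2-1$. Theorem 2.1 gives the converse. ∎

**Proof of Theorem 2.2(b).** A positive diagonal similarity maps processes to processes and preserves signs. Using the Perron vector, we may therefore assume that every row of $|B|$ has sum $1$. Put

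$$
\mu=\min_{i,j}|b_{ij}|\le\tfrac12,\qquad \eta_p=(\mu/2)^{4-p}\quad(0\le p\le3).
$$

Consider a process for $\lambda B$, where $1\le\lambda\le1+\eta_0$. By (2.2), $\delta<N/3$ and $\sqrt N>30$. Any two of the $2N$ vectors $\pm\sigma_i$ differ in at least $h=(N-\delta)/2>N/3$ places.

Fix $M>0$. Call a time $t$ a *$p$-visit* to a sign vector $\tau$ if $\tau_jy_j^t\ge(1-\eta_p)M$ for all $j$. Visits to two different vectors among the $\pm\sigma_i$ are at least $h$ steps apart. We use the following fact repeatedly.

> $(*)$ Let $p\le2$. Suppose a step reads $y^t$, with $\|y^t\|_\infty\le M$, and writes into component $i$ a value of sign $\varepsilon$ and modulus at least $(1-\eta_p)M$. Then $t$ is a $(p+1)$-visit to $\varepsilon\sigma_i$.

Indeed,

$$
\sum_j|b_{ij}|\,(M-\varepsilon\sigma_{ij}y_j^t)\le M-(1-\eta_p)M/\lambda\le2\eta_pM .
$$

All terms are nonnegative, so each factor in parentheses on the left is at most $2\eta_pM/\mu=\eta_{p+1}M$.

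*Claim.* Let step $\nu$ read $y^t$. Suppose that every component $j$ has been updated before time $t$, most recently at step $w_j<t$. Suppose also that all states at times between $\min_jw_j-2S$ and $\nu$ have maximum norm at most $M$. Then step $\nu$ writes a value of modulus less than $(1-\eta_0)M$.

Assume the contrary, and let $i=u(\nu)$. By $(*)$, $t$ is a 1-visit to one of $\pm\sigma_i$. Consequently the time $r_j$ read by step $w_j$ is a 2-visit to one of $\pm\sigma_j$.

We first find many of these visits close together. Let $a$ maximize $w_j$ among $j\ne i$. The states $y^{r_a}$ and $y^t$ differ in sign in at least $h$ components. For each such $j\ne i$ we have $r_a\le w_j\le w_a$, and therefore $r_j\in[w_a-2S,w_a]$. This gives at least $h-1$ distinct times in an interval of length at most $2N^2$.

Let $k=\lfloor\sqrt N\rfloor$. From these times we can form at least $\lfloor(h-1)/(2k)\rfloor\ge\sqrt N/10$ successive groups of $2k$. One group $t_1<\dots<t_{2k}$ therefore has

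$$
t_{2k}-t_1\le20N^{3/2}.
$$

Let $\tau_1,\dots,\tau_{2k}$ be the sign vectors at these times. They are signed copies of distinct rows, so

$$
\|\tau_1+\dots+\tau_k\|^2\le kN+k^2\delta .
$$

Hence at most $N/k+\delta$ components have constant sign on $\tau_1,\dots,\tau_k$. The same holds for the last $k$ vectors. At least $N-2N/k-2\delta$ components thus change sign at least twice along the group, and so change in both directions.

Take such a component $j$ and either sign $\varepsilon$. For some $l$, its sign is $-\varepsilon$ at $t_{l-1}$ and $\varepsilon$ at $t_l$. Its last update before $t_l$ occurs in $[t_1,t_{2k})$ and writes a value of sign $\varepsilon$ and modulus at least $(1-\eta_2)M$. By $(*)$, there is a 3-visit to $\varepsilon\sigma_j$ in $[t_1-S,t_{2k}]$. All these visits are at least $h$ apart, so

$$
\begin{aligned}
S+20N^{3/2}&\ge h\,\bigl(2(N-2N/k-2\delta)-1\bigr)\\
&\ge(N-\delta)(N-2\delta-3\sqrt N)\ \ge\ N^2-3\delta N-3N^{3/2}.
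\end{aligned}
$$

This contradicts (2.2) and proves the claim.

Now let $y^0\neq0$ and $M=2\|y^0\|_\infty$. By induction, all states have maximum norm at most $M$. If every component of the state being read has been updated, this follows from the claim. Otherwise that state has a component of modulus at most $M/2$, so its time is not a 1-visit, and $(*)$ gives the bound.

Finally, let $M$ be any number greater than $\Lambda=\limsup\|y^\nu\|_\infty$. By Conditions 1 and 2, $\min_jw_j\to\infty$ as $\nu\to\infty$, so the claim applies to all late steps. Condition 1 then gives $\Lambda\le(1-\eta_0)M$. Letting $M\downarrow\Lambda$ shows that $\Lambda=0$. ∎

**Proof of Theorem 2.2(c).** Let $\delta=2\sqrt{N\log N}$. By (2.3), two independent uniform sign vectors have inner product exceeding $\delta$ in modulus with probability at most $2/N^2$. There are fewer than $N^2/2$ pairs of rows, so some $N\times N$ sign matrix has no such pair. Divide it by $N$ and apply (b). The upper bound is (a). ∎

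## 4. Proof of Theorem 2.3.

### The upper bound.

With a short delay we cannot keep all components large. Instead we pass an oscillation from one small set of components to another. The remaining components cancel when two states are subtracted.

Let $B$ be $S$-convergent with $\lambda=\rho(|B|)>0$, and choose $\pi\ge0$, $\pi\ne0$, with $\pi^T|B|=\lambda\pi^T$. Put $T=\lfloor(S+1)/4\rfloor\ge1$. We build a process in phases.

For phase $0$, choose $j$ with $\pi_j>0$, start from $y^0=(B-I)^{-1}\mathbf e_j$, and update $j$. The states of this phase are $y^0$ and $y^1=y^0+\mathbf e_j$.

Phase $k\ge1$ begins by updating component $1+(k\bmod N)$ with shift $0$, which secures Condition 1. It continues with at most $2T$ *main steps*, each reading a state of phase $k-1$. The states of phase $k$ are those produced by its main steps. All shifts are at most $4T-1\le S$.

The *spread* of a phase is the vector $g$ given by

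$$
g_i=\max_y\,(By)_i-\min_y\,(By)_i ,
$$

where $y$ ranges over its states. The *weight* of an index set $L$ in that phase is $\sum_{i\in L}\pi_ig_i$. The total weight in phase $0$ is $\lambda\pi_j>0$. Since $B$ is $S$-convergent, the weights tend to zero however the phases are chosen.

**Lemma 4.1.** *Suppose a phase has spread $g$. Let $J$ and $\Xi\subset\{\pm1\}^J$ be nonempty, with $|J||\Xi|\le T$. The next phase can be chosen so that its spread satisfies*

$$
g_i'\ge\Bigl|\sum_{j\in J}b_{ij}\xi_jg_j\Bigr|\qquad\text{for all } i\text{ and all }\xi\in\Xi .
$$

**Proof.** By reading a suitable state, we can write into component $j$ either of two values that differ by $g_j$. For each $\xi\in\Xi$, sweep through $J$, writing the larger value where $\xi_j=1$ and the smaller where $\xi_j=-1$. Then sweep again with the choices reversed. The states at the ends of the two sweeps differ by $\xi_jg_j$ on $J$ and agree elsewhere. ∎

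**Proof of the upper bound in Theorem 2.3.** For an integer $1\le n\le N$, partition the indices into $K=\lceil N/n\rceil\le2N/n$ blocks of size at most $n$. Suppose a block $L$ has weight $A>0$ in the current phase. Put

$$
f_j=\sum_{l\in L}|b_{jl}|g_l,\qquad\text{so that}\qquad\sum_j\pi_jf_j=\lambda A .
$$

Call $(\operatorname{sgn}b_{jl})_{l\in L}$ the *input type* of $j$.

*One phase.* Take $n=\min(N,\lfloor\sqrt T\rfloor)$. Some block $L'$ has $\sum_{j\in L'}\pi_jf_j\ge\lambda A/K$. Apply Lemma 4.1 to $L$ and the input types occurring in $L'$. In the new phase, $L'$ has weight at least $\lambda A/K$. This can be repeated forever, so $\lambda<K$. Therefore

$$
\lambda\lesssim N/\min(N,\sqrt S). \tag{4.1}
$$

This proves the upper bound when $S\ge N\log N$, since then $D_1\le D_2\lesssim S$. It also proves it when $N$ or $S$ is bounded by an absolute constant. From now on $N$ and $S$ are large, $S\le N\log N$, and $T\ge S/5$.

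*Two phases.* Let $n$ and $1\le p\le n$ be integers to be chosen. Some block $L'$ satisfies

$$
\sum_{i\in L'}\pi_i\sum_j|b_{ij}|f_j\ge\lambda^2A/K .
$$

Divide $L'$ into groups $\Gamma_1,\dots,\Gamma_p$, possibly empty, of size at most $2n/p$. For signs $\varepsilon_i$, put $\omega_{aj}=\sum_{i\in\Gamma_a}\varepsilon_i\pi_ib_{ij}$. For random signs, (2.3) and the Cauchy–Schwarz inequality give

$$
\mathbb E|\omega_{aj}|\ge\sqrt{p/(6n)}\sum_{i\in\Gamma_a}\pi_i|b_{ij}| .
$$

We can therefore fix the signs so that

$$
\sum_jf_j\sum_a|\omega_{aj}|\ge\sqrt{p/(6n)}\ \lambda^2A/K. \tag{4.2}
$$

Call $(\operatorname{sgn}\omega_{aj})_{a\le p}$ the *output type* of $j$.

For a nonempty index set $J$, let $t_1(J)$ be the number of input types in $J$. Let $t_2(J)$ be the number of distinct vectors, up to sign, among the $p$ vectors $(\operatorname{sgn}\omega_{aj})_{j\in J}$. Thus $t_2(J)\le p$, and $t_2(J)=1$ if $J$ has a single output type. Call $J$ *admissible* if $n\,t_1(J)\le T$ and $|J|\,t_2(J)\le T$.

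If $J$ is admissible, apply Lemma 4.1 to $L$ and the input types in $J$. This gives $g_j'\ge f_j$ on $J$. Apply the lemma again to $J$ and the $t_2(J)$ sign vectors. The resulting spread satisfies

$$
\sum_{i\in L'}\pi_ig_i''\ge\sum_a\sum_{i\in\Gamma_a}\varepsilon_i\pi_i\sum_{j\in J}b_{ij}\operatorname{sgn}(\omega_{aj})\,g_j'\ge\sum_{j\in J}f_j\sum_a|\omega_{aj}| .
$$

Suppose that, whatever the types are, the indices can be partitioned into at most $Q$ admissible sets. One of them carries at least the fraction $1/Q$ of the sum in (4.2). Two phases then multiply the weight by at least $\lambda^2\sqrt{np}/(5NQ)$. This factor must be less than $1$, so

$$
\lambda^2\le5NQ/\sqrt{np}. \tag{4.3}
$$

Put $n_0=\lfloor\frac14\log_2N\rfloor$. For large $N$ we have $n_02^{n_0}\le\sqrt N/5$. There are three cases.

1. *$S\le\sqrt N$.* Take $n=p=\min(T,n_0)$. Classify the indices by both types, which gives at most $4^n\le\sqrt N$ classes. Cut each class into sets of size at most $T$. We may take $Q=\sqrt N+N/T\le 6N/S$, and (4.3) gives
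$$\lambda^2\lesssim\frac{N^2}{S\min(S,\log N)}.$$
Here $F^2\le\min(S^2,D_2)\lesssim S\min(S,\log N)$.

2. *$\sqrt N<S\le N$.* Take $n=n_0$, so that $n\,t_1(J)\le T$ for every $J$. Take $p=\min(n_0,\lfloor\log_2(2N/S)\rfloor)\asymp\log(eN/S)$. Classify by output type and cut into sets of size at most $T$. We may take $Q=7N/S$, and
$$\lambda^2\lesssim\frac{N^2}{S\sqrt{\log N\,\log(eN/S)}}\asymp\frac{N^2}{\sqrt{D_1D_2}}.$$

3. *$N<S\le N\log N$.* Take $n=n_0$ and $p=\min(n_0,\lfloor S/N\rfloor)\asymp S/N$. Every nonempty set of size at most $N/5\le T/p$ is admissible. We may take $Q=6$, and
$$\lambda^2\lesssim\frac{N^2}{\sqrt{SN\log N}}\asymp\frac{N^2}{\sqrt{D_1D_2}}.$$

In each case $\lambda\lesssim N/F$. ∎

### The lower bound.

A *path* is a sequence $z=(z^0,\dots,z^S)$ in $\mathbb R^N$ whose terms vanish outside a common set of at most $m$ indices, and whose consecutive terms differ in at most one component. Its *multiplicity* is the largest number of changes made by any one component. With maxima taken componentwise, put

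$$
z^*=\max_t|z^t|,\qquad (Bz)^*=\max_t|Bz^t| .
$$

The next lemma is an energy argument of the kind used in [2, Section 7.5], and its last step follows the argument for paracontractions in [7]. To reach the correct power of $\log N$, it treats frequently updated components separately. This allows the constant $\beta$ to be large.

**Lemma 4.2.** *Let $B$ be symmetric with $I-B$ positive definite. Let $\kappa\ge1$ and $\alpha,\beta,\gamma\ge0$, with $\alpha+\beta\gamma\le1/100$. Suppose that for every path $z$ and every $U$ with $|U|\le m$,*

$$
\|(Bz)^*\|_U\le
\begin{cases}
\beta\|z^*\|&\text{in all cases},\\
\alpha\|z^*\|&\text{if } z \text{ has multiplicity at most }\kappa,\\
\gamma\|z^*\|&\text{if } |U|\le S/\kappa .
\end{cases}
$$

*Then $B$ is $S$-convergent.*

**Proof.** Let round $k$ consist of steps $kS,\dots,(k+1)S-1$, and put $Y_k=y^{kS}$. Let $U_k$ be the set of components updated in this round, and $H_k$ the set of those updated more than $\kappa$ times. Then $|U_k|\le m$ and $|H_k|\le S/\kappa$. Let $r_k$ equal $(B-I)Y_k$ on $U_k$ and zero elsewhere.

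Split the path $z_k^t=y^{kS+t}-Y_k$ as $z_k=q_k+w_k$. Here $q_k^t$ equals $r_k$ on the components updated in the first $t$ steps of the round, and is zero elsewhere. Both $q_k$ and $w_k$ are paths supported in $U_k$. The path $q_k$ has multiplicity at most $1$, and $q_k^*=|r_k|$.

Component $i$ of $w_k^t$ is zero until $i$ is updated. Afterwards it equals $(B(y^\tau-Y_k))_i$, where $y^\tau$ is the state read by the latest update of $i$. Now $y^\tau-Y_k$ has the form $z_k^{t'}$ or $z_{k-1}^{t'}-z_{k-1}^S$. With $z_{-1}=0$, we obtain

$$
w_k^*\le(Bz_k)^*+2(Bz_{k-1})^*. \tag{4.4}
$$

Split $w_k$ further into its parts on and off $H_k$. For $|U|\le m$ the hypotheses give

$$
\|(Bz_k)^*\|_U\le\alpha(\|r_k\|+\|w_k^*\|)+\beta\|w_k^*\|_{H_k}.
$$

If also $|U|\le S/\kappa$, they give $\|(Bz_k)^*\|_U\le\gamma(\|r_k\|+\|w_k^*\|)$.

Fix $K$, and let $\mathbf r,\mathbf w,\mathbf h$ be the $\ell^2$ norms over $0\le k\le K$ of $\|r_k\|$, $\|w_k^*\|$ and $\|w_k^*\|_{H_k}$. Applying (4.4) on $H_k$ and on $U_k$ yields

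$$
\mathbf h\le3\gamma(\mathbf r+\mathbf w),\qquad
\mathbf w\le3\alpha(\mathbf r+\mathbf w)+3\beta\mathbf h\le0.09\,(\mathbf r+\mathbf w).
$$

Hence $\mathbf w\le\mathbf r/10$.

Put $\Phi(y)=y^T(I-B)y$ and $\Delta_k=Y_{k+1}-Y_k=r_k+w_k^S$. Then

$$
\Phi(Y_{k+1})-\Phi(Y_k)=\|w_k^S\|^2-\|r_k\|^2-\Delta_k^TB\Delta_k. \tag{4.5}
$$

The hypothesis for constant paths gives $|\Delta_k^TB\Delta_k|\le\alpha\|\Delta_k\|^2$. Summing,

$$
\Phi(Y_{K+1})-\Phi(Y_0)\le\mathbf w^2-\mathbf r^2+(\mathbf r+\mathbf w)^2/100\le-\mathbf r^2/2 .
$$

It follows that $Y_k$ is bounded, and that $\sum\|r_k\|^2$ and $\sum\|w_k^*\|^2$ are finite. By (4.5), $\sum|\Phi(Y_{k+1})-\Phi(Y_k)|$ is finite as well.

Suppose that $Y_k$ has a limit point $Y\ne0$. Then $J=\{i:((B-I)Y)_i=0\}$ omits some index. Choose $\eta>0$ such that $\Phi(y-Y)<2\eta$ implies $|((B-I)y)_i|>\eta$ for all $i\notin J$. Choose $k_0$ such that

$$
\Phi(Y_{k_0}-Y)<\eta,\qquad\sum_{k\ge k_0}|\Phi(Y_{k+1})-\Phi(Y_k)|<\eta,\qquad\|r_k\|<\eta\quad(k\ge k_0).
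$$

If $k\ge k_0$ and $\Phi(Y_k-Y)<2\eta$, then $U_k\subset J$. In that case $\Delta_k^T(I-B)Y=0$, so

$$
\Phi(Y_{k+1}-Y)-\Phi(Y_k-Y)=\Phi(Y_{k+1})-\Phi(Y_k).
$$

By induction, $\Phi(Y_k-Y)<2\eta$ and $U_k\subset J$ for all $k\ge k_0$. This contradicts Condition 1. Thus $Y_k\to0$. Since also $z_k^*\to0$, we have $y^\nu\to0$. ∎

The matrices we need are built from random Gram matrices. The proof uses the standard tools of nets, decoupling and chaining; see [10]. Subdividing time according to mass is a device familiar from maximal inequalities such as that of Christ and Kiselev [6].

**Lemma 4.3.** *Let $S\ge3$ and let $d\ge D_1$ be an integer. There is a $d\times N$ matrix $V$ with unit columns such that $G=V^TV-I$ satisfies $\rho(|G|)\gtrsim N/\sqrt d$ and*

$$
\|(Gz)^*\|_U\lesssim\sqrt{\frac{D_1+|U|\log(2\kappa)}{d}}\ \|z^*\| \tag{4.6}
$$

*whenever $|U|\le m$, $\kappa\ge1$, and $z$ is a path of multiplicity at most $\kappa$.*

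**Proof.** Let the entries of $V$ be independent and uniform in $\{\pm d^{-1/2}\}$. Write $v_j$ for its columns and $V_J$ for the submatrix with columns in $J$. We may assume that $\kappa$ is an integer with $\kappa\le S$.

*Step 1. Probability estimates.* Let $Z=\sum_{i\ne j}|G_{ij}|$. For $i\ne j$ we have $\mathbb E|G_{ij}|\ge(3d)^{-1/2}$ and $\mathbb EG_{ij}^2=1/d$. Hence $\mathbb EZ^2\le3(\mathbb EZ)^2$, and the Paley–Zygmund inequality gives

$$
\mathbb P(Z\ge\tfrac12\mathbb EZ)\ge\frac{(\mathbb EZ)^2}{4\,\mathbb EZ^2}\ge\frac1{12}.
$$

On this event $\rho(|G|)\ge Z/N\gtrsim N/\sqrt d$.

Let $\mathcal E$ be the event that the operator norm $\|V_J\|$ is at most $8$ for all $|J|\le m$. The unit sphere of $\mathbb R^k$ has a $1/4$-net with at most $9^k$ points, and the norm of a matrix is at most twice the largest modulus of its bilinear form on two such nets. By (2.3) and $d\ge D_1$,

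$$
\mathbb P(\mathcal E^c)\le2(eN/m)^m\,9^{d+m}e^{-8d}\le2e^{-2d}<1/100 .
$$

Let $W$ be a fixed matrix supported in $U\times J$, where $U\cap J=\emptyset$ and $|J|\le m$. Write $\|W\|_F$ for its Frobenius norm, and

$$
\langle G,W\rangle=\sum_{i,j}G_{ij}W_{ij}=\sum_{i\in U}v_i\cdot\sum_{j\in J}W_{ij}v_j .
$$

Conditioning on $V_J$ and using (2.3), we get

$$
\mathbb P\bigl(\mathcal E\text{ and }|\langle G,W\rangle|>8t\|W\|_F/\sqrt d\bigr)\le2e^{-t^2/2}. \tag{4.7}
$$

*Step 2. Reduction to a finite family.* This step is deterministic in $G$. Let $\Omega$ be a uniformly random subset of the indices. Since $G$ has zero diagonal,

$$
(Gz^t)_i=4\,\mathbb E_\Omega\Bigl[1_{i\in\Omega}\sum_{j\notin\Omega}G_{ij}z_j^t\Bigr].
$$

By convexity it suffices, at the cost of a factor $4$, to prove (4.6) when $U$ is disjoint from the support $J$ of the path. Let $\|z^*\|=1$, $n=|U|\ge1$, and $D=D_1+n\log(2\kappa)$.

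The left side of (4.6) equals $\sum_{i\in U}a_i(Gz)_i^*$ for a nonnegative unit vector $a$. Round each $a_i^2$ up to a positive multiple of $1/m$. Likewise round $(z_j^*)^2$, for $j\in J$, up to a positive multiple $M_j^2$ of $1/m$. Then $\sum a_i^2\le2$ and $\sum M_j^2\le2$.

Let component $j$ change $k_j$ times, so that $k_j\le\kappa$ and $\sum k_j\le S$. The sum $\sum a_i(Gz)_i^*$ is convex in the values that the components take on their intervals of constancy. We may therefore replace these values by $\pm M_j$ without decreasing it. Choose a maximizing time $t_i$ for each $i$, and absorb a sign into $a_i$. It remains to bound $\langle G,W\rangle$ for the matrices

$$
W_{ij}=a_iM_j\zeta_j(t_i)\qquad(i\in U,\ j\in J), \tag{4.8}
$$

where $\zeta_j$ takes the values $\pm1$ and changes sign at most $k_j$ times. The family of all such matrices does not depend on $V$.

*Step 3. Approximation.* Order $U$ by the times $t_i$. In this order lay consecutive intervals $A_i=[p_i,p_i+a_i^2)$ in $[0,2)$, starting at $0$. Let $\varphi_j$ equal $\zeta_j(t_i)$ on $A_i$ and keep its last value to the right of these intervals. Then $\varphi_j$ has at most $k_j$ jumps.

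Let $q_j$ be the least power of $2$ that is at least $\max(k_j,1)$. Thus $q_j\le2\kappa$ and $\sum q_j\le3S$. For $l\ge0$, let $p_{ij}^l$ be $p_i$ rounded up to a multiple of $2^{-l}/q_j$, and put

$$
W_{ij}^l=a_iM_j\varphi_j(p_{ij}^l).
$$

When $2^l\ge m$ we have $p_{ij}^l\in A_i$, so $W^l=W$.

If $W_{ij}^l\ne W_{ij}$, then $A_i\subset(x-2^{-l}/q_j,\,x)$ for some jump point $x$ of $\varphi_j$. For fixed $j$, these intervals $A_i$ have total length at most $2^{-l}$. Hence $\|W-W^l\|_F^2\le8\cdot2^{-l}$. Also $\|W^0\|_F\le2$. With $W^{-1}=0$, it follows that

$$
\|W^l-W^{l-1}\|_F\lesssim2^{-l/2}\qquad(l\ge0). \tag{4.9}
$$

*Step 4. Counting.* For fixed $n,\kappa,l$, the matrix $W^l$ is determined by the following data.

- The sets $U,J$ and the vectors $a,M$. There are at most $(eN/m)^{2m}\,8^m4^m$ choices.
- The integers $q_j$. There are at most $2^{3S}$ choices.
- The points $p_i$ rounded up to the finest of the grids at level $l$. These determine all the $p_{ij}^l$, because the grids are nested. There are at most $(2^{l+2}\kappa+1)^n$ choices.
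- For each $j$, the values of $\varphi_j$ at its $2^{l+1}q_j+1$ grid points in $[0,2]$. With at most $q_j$ sign changes, there are at most $2(2^{l+1}e)^{q_j}$ choices.

So the number of possible differences $W^l-W^{l-1}$ is at most $e^{C(l+1)D}$ for an absolute constant $C$.

Apply (4.7) to each difference, with $t^2=2(C+10)(l+1)D$. Since $D\ge S$ and $n,\kappa\le S$, the exceptional probabilities sum to at most

$$
2S^2\sum_{l\ge0}e^{-10(l+1)S}<1/100 .
$$

Thus, with probability at least $98/100$, every matrix (4.8) satisfies

$$
|\langle G,W\rangle|\le\sum_{l\ge0}|\langle G,W^l-W^{l-1}\rangle|\lesssim\sum_{l\ge0}2^{-l/2}\sqrt{(l+1)D/d}\lesssim\sqrt{D/d}.
$$

As $1/12>2/100$, some $V$ has both required properties. ∎

**Proof of the lower bound in Theorem 2.3.** First let every entry of $B$ be $-1/(100m)$. Then $I-B$ is positive definite. The Cauchy–Schwarz inequality gives $\|(Bz)^*\|_U\le\|z^*\|/100$ for every path and every $|U|\le m$. Lemma 4.2 applies with $\kappa=S+1$, $\alpha=\beta=1/100$ and $\gamma=0$. Hence

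$$
R(N,S)\ge N/(100m). \tag{4.10}
$$

This suffices when $S>N^2$, since then $F=m$.

Now let $S\le N^2$. Put

$$
d=\lceil\sqrt{D_1D_2}\,\rceil\ge D_1,\qquad\kappa=(S/m)\log(eN).
$$

Take $G$ from Lemma 4.3 and let $B=-\theta G$ with $0<\theta<1$. The matrix $I-B=(1-\theta)I+\theta V^TV$ is positive definite.

Every path has multiplicity at most $S$, and $\log(2S)\le2\log(eN)$. Also $S/\kappa=m/\log(eN)$. By (4.6), the corresponding hypotheses of Lemma 4.2 hold with

$$
\beta\lesssim\theta\sqrt{D_2/d},\qquad\gamma\lesssim\theta\sqrt{D_1/d},\qquad\text{so that}\qquad\beta\gamma\lesssim\theta^2 .
$$

For paths of multiplicity at most $\kappa$ we use

$$
D_1+m\log(2\kappa)\le D_1+2S+m\sqrt{\log(eN)}\le4d,
$$

which gives $\alpha\lesssim\theta$. If $\theta$ is a small enough absolute constant, Lemma 4.2 shows that $B$ is $S$-convergent. Therefore

$$
R(N,S)\ge\theta\rho(|G|)\gtrsim N/(D_1D_2)^{1/4}.
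$$

Together with (4.10), this completes the proof of Theorem 2.3. ∎

## 5. Conclusions and Discussion.

Condition 3 leaves the Chazan–Miranker criterion unchanged, but it changes the order of the delay needed to make the criterion necessary. Without Condition 3, suppose that $|B|v\ge v\ge0$ with $v\neq 0$. Successive sweeps can then end alternately in states $\ge v$ and $\le-v$, each update taking its inputs from the ends of the last two sweeps. With Lemma 3.1, this gives a nonconvergent process with shifts less than $2N$. With Condition 3, the worst matrices require shifts of $(1+o(1))N^2$. So the increase in the delay noticed in [8] is unavoidable.

In particular, the conjecture in [8] on the length of the auxiliary sequence is false. For a Hadamard matrix, a walk through the $2N$ signed rows has length at least $(2N-1)N/2$. Theorem 2.2(b), with $\delta=0$, shows that for this matrix divided by $N$ every nonconvergent process, however constructed, needs a shift of at least $N^2-30N^{3/2}$.

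Theorem 2.3 concerns the extreme value of $\rho(|B|)$ over all matrices of a given size. It does not decide whether an individual matrix with $1\le\rho(|B|)\le R(N,S)$ is $S$-convergent. We have not determined its best constants, its upper bound for $S\le2$, or the order of $N^2-S_N$. Finally, our nonconvergent processes may return to older data after using newer data, so they do not address the other question in [8], where this is forbidden.
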